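\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ld}{\mathit{Ld}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\Sync}{\mathit{Sync}}
\newcommand{\ch}{\mathit{L1}}
\newcommand{\home}{\mathit{L2}}

\begin{document}

\title{A Tight Trade-off between Storage, Rounds and Traffic\\
for Per-Line Cache Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tardis protocol keeps $N$ caches sequentially consistent with
$O(\log N)$ bits per cacheline and one round of requests to other caches
per miss, but it can send far more messages than a full-map directory. We
determine how much better a protocol can do if, like Tardis, it keeps the
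shared metadata of an address in the cachelines that hold that address. In
our model transactions are atomic, protocols may be randomized, and L1
capacity is not limited. With $b\ge c_0\log N$ bits per line and any fixed
number $r$ of rounds, the optimal worst-case ratio of expected messages to
directory misses is $\Theta(1+N(\log b)^{2r-2}/b^{2r-1})$. The lower bound
allows timestamps, stale reads, invalidations and unlimited private state,
and it holds even under weak ordering. The matching protocol achieves a
constant ratio with two rounds and $O(N^{1/3}\log^{2/3}N)$ bits, where a
plain tree of sharers needs about $\sqrt N$ pointers. If shared lines are
evicted silently, as in Tardis, the optimal ratio is $\Theta(1+N/b)$ for any
number of rounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Tardis~\cite{tardis} replaces the $N$-bit sharer vector of a full-map
directory~\cite{censier} with an owner ID and two logical timestamps. Yu,
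Vijayaraghavan and Devadas~\cite{proof} proved that it is sequentially
consistent and free of deadlock and livelock. The protocol they specify is
frugal in three ways. It stores $O(\log N)$ bits per cacheline. A miss waits
for at most one round trip from the L2 to another L1. And an L1 may drop a
shared line without telling anyone.

The price is traffic. When a core advances in logical time, its leases
expire and it must renew lines that nobody has written. Lease prediction
reduces renewals on benchmarks~\cite{tardis2}, but the pathological cases
were left open in~\cite{tardis}. One might hope to remove them with a better
predictor, richer timestamps, or a few well-chosen invalidations.

In this paper, we show that no such repair exists at this budget, and we
find the budget that is needed. We consider protocols that keep the shared
metadata of an address in its L2 line and in the L1 lines that currently
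hold it. Each line has $b$ bits, and each operation is an atomic transaction
that may probe other caches in $r$ adaptive rounds. As in~\cite{proof}, L1
capacity is not limited. The \emph{overhead} of a protocol is the worst-case
ratio of its expected number of messages to the number of misses of a
full-map directory. For every fixed $r$ and all $b\ge c_0\log N$, we prove
that the optimal overhead is
\[
  \Theta\!\left(1+\frac Nb\left(\frac{\log b}{b}\right)^{2r-2}\right).
\]
At the parameters of Tardis, this is $\Theta(N/\log N)$.
Table~\ref{tab:results} lists the storage needed for constant overhead.

\begin{table}[h]
\caption{Bits per line that are necessary and sufficient for constant
overhead.}\label{tab:results}
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Eviction of shared lines & Rounds & Bits per line\\ \hline
may send messages & 1 & $\Theta(N)$\\
may send messages & 2 & $\Theta(N^{1/3}\log^{2/3}N)$\\
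may send messages & 3 & $\Theta(N^{1/5}\log^{4/5}N)$\\
silent & any $r\ge1$ & $\Theta(N)$\\ \hline
\end{tabular}
\end{center}
\end{table}

The exponent $2r-1$ is nearly twice what tree
directories~\cite{stp,chang} suggest. A tree with $B$ pointers per line
reaches about $B^r$ sharers in $r$ rounds, which calls for
$B\approx N^{1/r}$. But when sharers are numerous, some of them can be found
without pointers. Divide the cores into $B^{r-1}$ zones. The fullest zone
holds at least a $1/B^{r-1}$ fraction of the sharers, which is enough to
root trees of depth $r-1$ covering all the others. Probing that whole zone
takes $N/B^{r-1}$ messages, and it is needed only when there are more than
$B^r$ sharers to pay for it. This gives overhead $N/B^{2r-1}$. Our protocol
maintains such a forest as sharers come and go.

That protocol always returns the physically latest value. The lower bound
must also handle protocols such as Tardis, in which a writer need not find
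the sharers at all. We show that a writer who fails to find them forces them
to recheck a constant fraction of their cached lines. Logical time therefore
does not improve the worst-case trade-off in this model. Directories that
pool storage across addresses are outside the model, as we discuss in
Section~\ref{sec:related}.

Section~\ref{sec:model} defines the model and states the main theorem. We
prove the lower bound in Section~\ref{sec:lower} and give the protocol in
Section~\ref{sec:upper}. Section~\ref{sec:general} extends the results to
silent evictions and weak ordering. Earlier work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:conclusion} lists what
remains open.

\section{Per-Line Coherence Protocols}\label{sec:model}

We describe the system in Section~\ref{sec:system}, the class of protocols
in Section~\ref{sec:class}, and the cost measure in
Section~\ref{sec:overhead}. Logarithms are to base 2.

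\subsection{System Description}\label{sec:system}

There are $N\ge2$ cores with private L1 caches, and an L2 that holds every
address. Data values have constant size and are initially 0. A
\emph{workload} is a finite sequence of loads $\Ld_p(a)$, stores
$\St_p(a,v)$ and evictions $\Ev_p(a)$, where $p$ is a core and $a$ is an
address. Each operation finishes before the next one is revealed. Address
$a$ is \emph{resident} at $p$ from an access by $p$ until the next
$\Ev_p(a)$. Evictions belong to the workload because the coherence protocol
does not control replacement; they correspond to the nondeterministic
\textit{Downgrade} rule of~\cite{proof}.

Table~\ref{tab:state} lists the state. The $b$ bits of a line include its
data, and the register $G$ allows for a shared timestamp or counter.

\begin{table}[h]
\caption{System components.}\label{tab:state}
\begin{center}
\begin{tabular}{|l|l|}
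\hline
Component & Contents\\ \hline
$\home[a]$ & $b$ bits\\
$\ch_p[a]$ & $b$ bits if $a$ is resident at $p$, and $\bot$ otherwise\\
$G$ & $b$ bits, shared by all addresses\\
private state of $p$ & unlimited, including a random tape\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Protocol Class}\label{sec:class}

\begin{definition}[$(b,r)$-Protocol]\label{def:protocol}
To perform an operation on $a$, core $p$ examines the operation, its private
state and $\ch_p[a]$. It then does one of the following.

{\bf Local step.} It completes the operation, changing only its private
state and $\ch_p[a]$. This costs 0.

{\bf Transaction.} It reads $\home[a]$ and $G$, and runs at most $r$ rounds.
In each round it chooses a set of other cores, using everything it has seen,
and \emph{probes} them, that is, reads their lines for $a$. It then
completes the operation. In doing so it may rewrite its private state, $G$,
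$\home[a]$, $\ch_p[a]$, and the resident lines that it probed. This costs 1
plus the number of cores probed.
\end{definition}

The cost counts messages up to a constant factor. Computation and temporary
storage are free, and the final writes are not counted as a round.

A protocol is \emph{sequentially consistent} (SC)~\cite{lamport} if the
following holds for every workload and all random tapes. The loads and
stores can be totally ordered, respecting the order of each core, so that
every load returns the last preceding store to its address, or 0 if there is
none.

A protocol is \emph{silent} if, whenever $p$ has only loaded $a$ since $a$
became resident, $\Ev_p(a)$ sets $\ch_p[a]$ to $\bot$ and does nothing else.
Tardis, run one operation at a time, is silent and has $r=1$: its only probe
is the write-back request. If leases and workloads have length polynomial in
$N$, and each core uses the timestamp of its previous operation, then its
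lines have $O(\log N)$ bits.

\subsection{Overhead}\label{sec:overhead}

Our benchmark is the MSI protocol. A load misses unless the core has a valid
copy, and a store misses unless the core is the owner. A load miss turns the
requester and any owner into \emph{sharers}. A store miss makes the
requester the owner and invalidates all other copies. An eviction drops the
copy. Let $D(\sigma)$ be the number of MSI misses on workload $\sigma$. A
full-map directory has cost $\Theta(D(\sigma))$, since each invalidation,
downgrade or write-back can be charged to the miss that created the copy.

\begin{definition}[Overhead]
The overhead of a protocol is the least $\rho$ such that, on every workload
$\sigma$, its expected cost over the random tapes is at most
$\rho D(\sigma)$.
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a constant $c_0$ such that, for every fixed $r\ge1$ and all
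$b\ge c_0\log N$, the optimal overhead of an SC $(b,r)$-protocol is
$\Theta(1+N(\log b)^{2r-2}/b^{2r-1})$. The hidden constants depend only on
$r$.
\end{theorem}

From now on, $b$ is an integer with $b\ge\max(12,\log N)$. We have not
optimized constants.

\section{Proof of the Lower Bound}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $r\ge1$, every SC $(b,r)$-protocol has overhead at least
\[
  \max\left(\frac14,\;
  2^{-13}\,\frac Nb\left(\frac{\log b}{4b}\right)^{2r-2}\right).
\]
\end{theorem}

We fix the random tapes, which leaves a deterministic SC protocol, and run
it on the random workload of Section~\ref{sec:workload}.
Section~\ref{sec:writer} shows that a writer who sends few probes misses
half of the sharers. Section~\ref{sec:reader} shows that the readers must
then pay instead. Both arguments use the following standard fact.

\begin{lemma}[Advice]\label{lem:advice}
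Let $A$ be a random variable with values in a finite prefix-free set of bit
strings. For each string $\alpha$ in the set, let $Z_\alpha$ be a random
variable with $\E[2^{Z_\alpha}]\le1$. Then $\E[Z_A]\le\E|A|$.
\end{lemma}

\begin{proof}
By Kraft's inequality,
$\E[2^{Z_A-|A|}]\le\sum_\alpha2^{-|\alpha|}\,\E[2^{Z_\alpha}]\le1$. Now
apply Jensen's inequality.
\end{proof}

\subsection{The Hard Workload}\label{sec:workload}

Let $s=\lceil16b\,(4b/\log b)^{r-1}\rceil$, and assume for now that
$s\le N/2$. Set
\[
  g=\Big\lfloor\frac N{2s}\Big\rfloor,\qquad
  R=\Big\lfloor\frac N2\Big\rfloor,\qquad
  \theta=\frac1R,\qquad
  w=\max(g,8b),\qquad
  m=wR.
\]
Note that $g\ge N/(4s)$, $\theta s\le1$ and $\theta m=w$. We use $R$ cores
as \emph{writers} and $sg$ other cores as \emph{readers}. The readers are
divided into $s$ groups of size $g$.

The workload has $m$ \emph{slots}. Slot $i$ holds an address $x_i$ and a set
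$S_i$ of readers. To \emph{fill} the slot, we take the next unused address
as $x_i$, form $S_i$ by choosing one reader from each group independently
and uniformly, and let every member of $S_i$ load $x_i$.

The workload fills all slots and then runs $R$ phases, each with its own
writer. In each phase, every slot is \emph{marked} independently with
probability $\theta$. Let $X_i$ be 1 if slot $i$ is marked and 0 otherwise.
A phase has four steps, in which slots and readers take turns in increasing
order.

\medskip
{\bf 1. Write.} The writer stores 1 to $x_i$ for every marked slot $i$.

{\bf 2. Handoff.} The writer loads an unused address $u$ and evicts it. Then
each reader stores 1 to $u$ and evicts it.

{\bf 3. Sweep.} For every unmarked slot $i$, each member of $S_i$ loads
$x_i$.

{\bf 4. Refill.} For every marked slot $i$, all cores at which $x_i$ is
resident evict it, and the slot is filled again.
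\medskip

MSI never misses in a sweep. It has $ms=Rws$ misses before the first phase,
and $w+(1+sg)+ws\le3ws$ expected misses per phase. Hence
\begin{equation}\label{eq:D}
  \E[D]\le4Rws.
\end{equation}
In the next two sections we consider one fixed phase.

\subsection{Writer Lemmas}\label{sec:writer}

Let $Q_i^j$ be the set of cores that the writer would probe in its first $j$
rounds if it stored 1 to $x_i$ when the turn of slot $i$ comes. This set is
defined whether or not the slot is marked, and it is empty if the store
would be local. Write $Q_i=Q_i^r$. The pair $(Q_i,S_i)$ is independent of
$X_i$. Define
\[
  q=\frac1m\,\E\sum_i|Q_i|,\qquad
  \varphi_j=\frac1m\,\E\sum_i|Q_i^j\cap S_i|,\qquad
  \varphi_0=0.
\]

\begin{lemma}\label{lem:round}
For $1\le j\le r$ and every $\lambda>1$,
\[
  \varphi_j\log\lambda\;\le\;
  3b(\varphi_{j-1}+2)+\tfrac32(\lambda-1)\,q/g.
\]
\end{lemma}

\begin{proof}
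We describe part of the state at the start of the phase by a string $A$. Its
header is the value of $G$. For each slot $i$ it then gives $\home[x_i]$ and
a list of pairs $(p,\ch_p[x_i])$. The list covers all $p\in S_i$ if the slot
is marked, and all $p\in Q_i^{j-1}\cap S_i$ otherwise. We put a 1 before
each pair and a 0 after each list, so the possible strings are prefix-free.

A pair takes at most $3b$ bits, and the rest of $A$ takes at most $3bm$
bits. The expected number of pairs is at most $m(\theta s+\varphi_{j-1})$.
Therefore $\E|A|\le3bm(\varphi_{j-1}+2)$.

Condition on the marks of all phases. This fixes the addresses $x_i$, while
the sets $S_i$ remain independent with their original distribution. We claim
that $A$ now determines every $Q_i^j$.

The writer has done nothing before this phase, so its private state is the
initial one. Suppose that we know its private state and $G$ when the turn of
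slot $i$ comes. The lines for $x_i$ have not changed since the phase began,
and they are $\bot$ at all cores outside $S_i$. So $A$ supplies
$\home[x_i]$ and every reply in the first $j-1$ rounds, where a probed core
that is not listed replies $\bot$. This determines $Q_i^j$. If the slot is
marked, then $A$ supplies the replies in all rounds, and we also obtain the
new private state and $G$. If it is unmarked, these do not change. The claim
follows by induction on $i$.

For each possible value $\alpha$ of $A$, let $P_i(\alpha)$ be the resulting
value of $Q_i^j$. If a fixed set $P$ contains $k_\ell$ readers of group
$\ell$, then
\[
  \E\big[\lambda^{|P\cap S_i|}\big]
  =\prod_{\ell=1}^s\Big(1+(\lambda-1)\frac{k_\ell}g\Big)
  \le e^{(\lambda-1)|P|/g}.
\]
Since the $S_i$ are independent, Lemma~\ref{lem:advice} applies to
\[
  Z_\alpha=\log\lambda\sum_i|P_i(\alpha)\cap S_i|
  -\frac{(\lambda-1)\log e}{g}\sum_i|P_i(\alpha)|.
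\]
Average over the marks, divide by $m$, and use $Q_i^j\subseteq Q_i$ and
$\log e<3/2$.
\end{proof}

\begin{lemma}\label{lem:half}
If $q\le bg$, then $\varphi_r\le s/2$.
\end{lemma}

\begin{proof}
We show by induction that $\varphi_j\le\Phi_j$, where
$\Phi_j=8b\,(4b/\log b)^{j-1}$. Lemma~\ref{lem:round} with $\lambda=2$ gives
$\varphi_1\le6b+\frac32b\le\Phi_1$. For $j\ge2$, take $\lambda=b$. Since
$\Phi_{j-1}\ge8b$, we get
\[
  \varphi_j\log b\le3b\,\Phi_{j-1}+6b+\tfrac32b^2\le4b\,\Phi_{j-1}.
\]
Finally, $\Phi_r\le s/2$ by the choice of $s$.
\end{proof}

\subsection{Reader Lemmas}\label{sec:reader}

\begin{definition}[Wary Reader]
Let $p\in S_i$. Take the private state of $p$ when the sweep reaches slot
$i$, and the line $\ch_p[x_i]$ as it was at the start of the phase. We call
$p$ \emph{wary} at slot $i$ unless, in this state, $\Ld_p(x_i)$ would be a
local step returning 0. Let $Y_i$ be the fraction of $S_i$ that is wary at
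slot $i$.
\end{definition}

\begin{lemma}\label{lem:wary}
If slot $i$ is marked, then every $p\in S_i\setminus Q_i$ is wary at slot
$i$. If it is unmarked, then the loads of $x_i$ in the sweep cost at least
$sY_i$.
\end{lemma}

\begin{proof}
Every prefix of a workload is itself a workload. So by SC, a load returns 0
if no store to its address has been issued yet.

Suppose that slot $i$ is marked and that $p\in S_i\setminus Q_i$ is not
wary. The only operation on $x_i$ so far in this phase is the writer's
store, which did not probe $p$. Hence $\ch_p[x_i]$ is unchanged. Cut the
workload when the sweep reaches slot $i$, and append $\Ld_p(x_i)$. This load
returns 0. Let $c$ be the writer. Its load of $u$ returned 0, and every
store to $u$ writes 1. Any SC order $<$ must therefore have
\[
  \St_c(x_i,1)<\Ld_c(u)<\St_p(u,1)<\Ld_p(x_i).
\]
There is no other store to $x_i$, so the last load must return 1. This is a
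contradiction.

Now suppose that slot $i$ is unmarked and that $p$ is wary. The load of
$x_i$ by $p$ must return 0, and other cores cannot change the private state
of $p$. So either this load starts a transaction, or an earlier load of
$x_i$ in this sweep probed $p$. Either way $p$ accounts for a unit of cost,
and different readers account for different units.
\end{proof}

The readers must thus be wary at marked slots, and would like not to be wary
elsewhere. The handoff is too short to tell them which slots are which.

\begin{lemma}\label{lem:sweep}
If $\varphi_r\le s/2$, then the expected cost of the sweep is at least
$ms/12$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wary} and the independence of $X_i$ from $(Q_i,S_i)$,
\begin{equation}\label{eq:low}
  \E\sum_iX_iY_i\;\ge\;\theta m\,(1-\varphi_r/s)\;\ge\;w/2.
\end{equation}

Condition on everything that happens before the Write step. Let $A$ be the
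$2b$-bit string consisting of $G$ and $\home[u]$ just after the writer
evicts $u$. At that moment all L1 lines for $u$ are $\bot$. The private
states of the readers, and all lines for unmarked slots, are as they were
before the Write step. Hence $A$ determines the rest of the handoff, and
$A,X_1,\dots,X_{i-1}$ determine the sweep up to slot $i$. We can therefore
write $Y_i=y_i(A,X_1,\dots,X_{i-1})$ for a function $y_i$ with values in
$[0,1]$. We set $y_i=0$ on arguments that cannot occur.

For a fixed string $\alpha$, let
\[
  Z_\alpha=\sum_iy_i(\alpha,X_1,\dots,X_{i-1})\,(X_i-\theta\log e).
\]
For any constant $y\in[0,1]$ we have
$\E[2^{yX_i}]\le1+\theta y\le e^{\theta y}$. Revealing the marks one at a
time gives $\E[2^{Z_\alpha}]\le1$. Applying Lemma~\ref{lem:advice} and
removing the conditioning, we obtain
\begin{equation}\label{eq:high}
  \E\sum_iX_iY_i\;\le\;2b+\tfrac32\,\theta\,\E\sum_iY_i.
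\end{equation}

Since $2b\le w/4$, inequalities (\ref{eq:low}) and (\ref{eq:high}) give
$\E\sum_iY_i\ge w/(6\theta)=m/6$. By Lemma~\ref{lem:wary}, the expected cost
of the sweep is at least $s\,\E\sum_i(1-X_i)Y_i\ge s(m/6-w)$. This is at
least $ms/12$, because $m/w=R\ge s\ge12$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:lower} Proof]
Consider first the workload $\St_p(x,1)$, $\Ld_p(y)$, $\St_{p'}(y,1)$,
$\Ld_{p'}(x)$, which has $D=4$. The first load returns 0. If both operations
of $p'$ were local, the second load would return 0 as it does when $p'$ runs
alone, violating SC. So the overhead is at least $1/4$. This also settles
the case $s>N/2$, in which the second bound is below $1/4$.

Let $s\le N/2$, and consider any phase. If $q>bg$, the expected cost of the
Write step is at least $\theta mq>wbg$. Otherwise, by Lemmas~\ref{lem:half}
and~\ref{lem:sweep}, the expected cost of the sweep is at least
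$wRs/12\ge wbg$. So the expected total cost is at least $Rwbg$.

This holds for all random tapes, and hence on average over them. By
(\ref{eq:D}), on some workload the ratio of expected cost to $D$ is at least
$bg/(4s)\ge bN/(16s^2)$. The theorem follows from
$s\le17b\,(4b/\log b)^{r-1}$.
\end{proof}

The proof uses correctness only on workloads of length $O(N^4)$. It
therefore also covers protocols whose timestamps would overflow on longer
runs. A reader holds $m/g$ slot addresses on average. This is at most $N/2$
whenever $g\ge8b$, for example when $r$ is fixed, $b$ is polylogarithmic and
$N$ is large.

\section{A Matching Protocol}\label{sec:upper}

Define
\[
  h=\min(N,b^{2r-1}),\qquad
  B=\max\Big(12,\Big\lfloor\frac b{\lceil\log h\rceil}\Big\rfloor\Big),
  \qquad C=B^{r-1},\qquad
  \gamma=1+\frac N{bC^2}.
\]

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $r\ge1$ there is a randomized $(O(b),r)$-protocol with overhead
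$O(r\gamma)$ in which every load returns the latest store to its address in
workload order. The hidden constants are absolute.
\end{theorem}

For $r=1$ this is the coarse vector scheme~\cite{coarse}. It divides the
cores into $b$ regions. The L2 line keeps the owner ID, and one bit per
region recording whether a core there has become a sharer since the last
store miss. A store miss probes the recorded regions, at a cost of at most
$\lceil N/b\rceil$ for each sharer created. This protocol is silent. For the
rest of the section, let $r\ge2$.

Our protocol keeps the same states and data as MSI. A transaction that finds
an owner needs to probe only that owner. It remains to represent the sharer
set of an address that has no owner. We must support two kinds of
\emph{update}: a \emph{join} on a load miss, and a \emph{departure} when a
sharer evicts its line. We must also \emph{enumerate} the set on a store
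miss. Addresses are handled separately, so we fix one.

\subsection{Components}\label{sec:components}

We use two fixed partitions of the cores. The first has $h$ \emph{clusters}
of at most $\lceil N/h\rceil$ cores. Since $B\le b$, this size is at most
$\gamma$. The second has $J=\lfloor C/12\rfloor\ge C/24$ \emph{zones}, each
divided into $b$ \emph{cells} of at most $\lceil N/(Jb)\rceil$ cores.

Every sharer either belongs to a \emph{tree} or is a \emph{spare}. A tree
has a root at position 0 and further members at positions $1,\dots,z$, where
$z\le C$. The children of position $i$ are the positions $Bi+1,\dots,Bi+B$
that do not exceed $z$. The depth is thus at most $r-1$.

A tree member stores the ID of its root, its own position, and the cluster
of each child. The root also stores $z$. To follow a child pointer, we probe
the whole cluster and select the unique sharer with the right root ID and
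position. This takes one round and at most $\gamma$ probes.

The spares form a doubly linked list using full core IDs, and the L2 line
stores its head. Removing the first spare takes two rounds: one probes that
spare and one probes its successor.

The roots and spares together form the \emph{crew}. The L2 line describes a
set $F$ of cores that contains the crew, in one of two ways. It either lists
three IDs, or names one zone and gives a $b$-bit vector of cells in that
zone. The L2 line also stores a constant number of counters and the root of
the \emph{open tree}, which receives joining cores. Every line has $O(b)$
bits, because $B\lceil\log h\rceil\le12b$ and each ID, position, zone name
or counter takes $O(\log N)$ bits.

\subsection{Protocol Specification}\label{sec:rules}

Time is divided into \emph{epochs}. An epoch starts with a Rebuild on the
current set of sharers. Let $n$ be their number and let
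$t=\lceil n/C\rceil$. If $n\le2$, the L2 line simply lists the sharers, and
the next update probes them and starts a new epoch. For $n\ge3$ the rules
are as follows.

\medskip
{\bf 1. Rebuild.} Form disjoint \emph{candidates} of $3t$ sharers each. If
$n\le C$, then $t=1$; take any $\lfloor n/3\rfloor$ disjoint triples. If
$n>C$, form as many candidates as possible within each zone. Choose a
candidate uniformly at random as the crew. In the first case $F$ is the
crew. In the second it is the union of the cells that meet the crew. Make
$t$ crew members roots and the other $2t$ spares. Place the remaining
sharers in the $t$ trees, which is possible since $tC\ge n$. No tree is
open.

{\bf 2. Enumerate.} Probe $F$ in the first round, which finds all roots and
spares. Follow all child pointers in the next $r-1$ rounds.

{\bf 3. EndEpoch.} If an update is the $n$-th update of the epoch, or the
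$t$-th departure from the crew, then Enumerate, apply the update and
Rebuild. All sharers other than the requester have been probed, so their
lines can be rewritten in the same transaction. All other updates use rules
4--7.

{\bf 4. Join.} If there is no open tree, or it has already received $C$
joins, remove the first spare. Make it the root of a new open tree, with the
requester as its only child. Otherwise, probe the open root, walk to the
parent of position $z+1$, attach the requester at that position, and
increment $z$.

{\bf 5. SpareLeaves.} Probe the requester's neighbors in the list and unlink
the requester.

{\bf 6. MemberLeaves.} Let the requester have position $i\ge1$. Probe its
root, and walk simultaneously to position $z$ and to the parent of position
$i$. If $i\ne z$, give position $i$ and the requester's child pointers to
the member at position $z$, and redirect the parent's pointer. Decrement
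$z$. Pointers to positions beyond $z$ are always ignored.

{\bf 7. RootLeaves.} Remove the first spare and let it take the requester's
place. At the same time, traverse the requester's tree and change the root
ID in every member. If this tree is open, also change the ID in the L2 line.

\subsection{Analysis}

\begin{lemma}\label{lem:valid}
A Rebuild with $n\ge3$ has at least $n/(6t)$ candidates. Every rule can be
carried out in at most $r$ rounds and preserves the structure of
Section~\ref{sec:components}.
\end{lemma}

\begin{proof}
If $n\le C$, there are $\lfloor n/3\rfloor\ge n/6$ candidates. If $n>C$,
then $t\le2n/C$. Fewer than $3t$ sharers are left over in each zone, so
fewer than $3tJ\le n/2$ are left over in total. The others form at least
$n/(6t)$ candidates.

In one epoch, rules 4--7 handle fewer than $n$ joins, which open at most $t$
trees. They also handle fewer than $t$ departures from the crew, each of
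which uses up one spare. So the $2t$ spares suffice. Every root and spare
belongs to the candidate chosen at the Rebuild, and hence to $F$. An open
tree starts with only its root and receives at most $C$ joins, so $z\le C$
always holds.

A walk reaches depth $d$ by round $d+1\le r$. Operations on the list of
spares take at most two rounds and run in parallel with the walks. In rule 6
the children of position $i$ need no change, because they do not store the
ID of their parent.
\end{proof}

\begin{lemma}\label{lem:epoch}
An epoch with $n\ge3$ costs $O(r\gamma)$ per update, plus $O(\gamma n)$.
This includes the enumeration that ends it, whether that is caused by an
update or by a store miss.
\end{lemma}

\begin{proof}
Rules 4--6 follow $O(r)$ pointers. Rule 7 costs $O(\gamma C)$ and fires at
most $t-1<n/C$ times. There are never more than $2n$ sharers, so the
enumeration sends at most $|F|+2\gamma n$ probes. If $n\le C$ then $|F|=3$.
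Otherwise,
\[
  |F|\le3t\Big\lceil\frac N{Jb}\Big\rceil
  \le\frac{6n}C\Big(1+\frac{24N}{bC}\Big)=O(\gamma n).\qedhere
\]
\end{proof}

A \emph{generation} is a maximal period in which the address has no owner.
It starts with no sharers, or with two if a load miss has just downgraded
the owner. We count the latter as two joins. The generations and their
updates depend only on the workload, and not on the random choices.

\begin{lemma}\label{lem:amortize}
In a generation with $U$ updates, the expected sum of $n$ over all epochs
with $n\ge3$ is at most $48U$.
\end{lemma}

\begin{proof}
Let the \emph{weight} of an epoch be its number of updates, plus $U$ if it
is the last epoch of the generation. The weights sum to at most $2U$.

Condition on the execution up to the choice of a crew, and let
$\ell=\lfloor n/12\rfloor$. The next $\ell$ updates of the generation (or
all remaining ones, if there are fewer) are fixed. The candidates are
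disjoint, so at most $\ell/t\le n/(12t)$ of them suffer $t$ departures
during these updates. By Lemma~\ref{lem:valid}, this is at most half of the
candidates. Since $\ell<n$, with probability at least $1/2$ none of these
updates ends the epoch. In that case the epoch either has more than $n/12$
updates, or is the last one and has weight at least $U\ge n$.

The conditional expected weight of the epoch is therefore at least $n/24$.
There are at most $U+1$ epochs, and summing over them proves the lemma.
\end{proof}

\begin{proof}[Theorem~\ref{thm:upper} Proof]
By Lemma~\ref{lem:valid}, a store miss reaches every sharer and can
invalidate it. The states and data are therefore those of MSI for all random
choices, and every load returns the latest store.

Only misses and evictions of valid copies start transactions, so there are
at most $2D$ transactions. Those that find an owner or an epoch with $n\le2$
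cost $O(1)$ each. Over all addresses there are at most $2D$ joins, and no
more departures than joins. By Lemmas~\ref{lem:epoch}
and~\ref{lem:amortize}, the remaining transactions have expected total cost
$O(r\gamma D)$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:main} Proof]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound,
$\lceil\log h\rceil\le2r\log b$ gives $B\ge b/(4r\log b)$. Thus
$\gamma=O(1+N(\log b)^{2r-2}/b^{2r-1})$ for fixed $r$. Apply
Theorem~\ref{thm:upper} with $b$ divided by a constant large enough that the
lines fit in $b$ bits. This is allowed when $c_0$ is sufficiently large.
\end{proof}

\begin{corollary}\label{cor:storage}
Among SC $(b,r)$-protocols with $r$ fixed, the number of bits per line that
is necessary and sufficient for constant overhead is
$\Theta\big((N\log^{2r-2}N)^{1/(2r-1)}\big)$. To make both $b$ and the
overhead polylogarithmic in $N$, $\Theta(\log N/\log\log N)$ rounds are
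necessary and sufficient.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, constant overhead is equivalent to
$b^{2r-1}=\Omega(N\log^{2r-2}b)$. This forces $\log b=\Omega(\log N)$ and
gives the first claim. For the second, Theorem~\ref{thm:lower} gives
$\rho\,(4b)^{2r-1}=\Omega(N)$, which bounds $r$ from below. Conversely,
$b=\Theta(\log^2N)$ gives $B=\Omega(\log N)$ in Theorem~\ref{thm:upper}, so
$\gamma=O(1)$ for some $r=O(\log N/\log\log N)$.
\end{proof}

\section{Silent Evictions and Weak Ordering}\label{sec:general}

\subsection{Silent Evictions}

The protocol of Section~\ref{sec:upper} needs a departing sharer to hand
over its pointers. The \textit{Downgrade} rule of Tardis does not give it
that chance, and this removes all benefit from extra rounds.

\begin{theorem}\label{thm:silent}
For $b\ge c_0\log N$ and every $r\ge1$, the optimal overhead of a silent SC
$(b,r)$-protocol is $\Theta(1+N/b)$. The hidden constants do not depend on
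$r$.
\end{theorem}

\begin{proof}
The coarse vector scheme gives the upper bound. For the lower bound, use the
workload of Section~\ref{sec:workload} with $s=16b$ and one change: the
readers evict all marked addresses at the start of the Write step. This does
not change $D$, any private state, any L2 line, or $G$.

Define $Q_i$ as the set that the writer would probe at the turn of slot $i$
if every other L1 line for $x_i$ were $\bot$, and define $q$ and $\varphi_r$
from these sets. For a marked slot this is the actual probe set, and
$(Q_i,S_i)$ is still independent of $X_i$. All replies are now known in
advance. So in Lemma~\ref{lem:round}, the string $A$ with empty lists
determines the whole of every $Q_i$. With $\lambda=2$ and $q\le bg$, that
proof gives $\varphi_r\le3b+\frac32b\le s/2$. This replaces
Lemma~\ref{lem:half}.

In the first part of Lemma~\ref{lem:wary}, we also delete the eviction
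$\Ev_p(x_i)$ from the truncated workload. Since $p\notin Q_i$, no other
operation is affected, and $p$ keeps the line it had at the start of the
phase. The same contradiction follows. The rest of the proof of
Theorem~\ref{thm:lower} is unchanged, and gives overhead at least
$\max(1/4,\,2^{-13}N/b)$.
\end{proof}

\subsection{Weak Ordering}

Relaxed consistency is named as future work in~\cite{proof}, and it is used
in~\cite{tardis2} to reduce renewals. We show that it does not change the
worst case.

Add an operation $\Sync_p(a)$, used only on addresses that are never loaded
or stored. It is executed according to Definition~\ref{def:protocol}, and
MSI treats it as a store. Let \emph{happens-before} be the transitive
closure of the order of each core together with the workload order of
$\Sync$ operations on the same address. A workload is \emph{race-free} if
happens-before orders each store with every other access to its address.
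Following Adve and Hill~\cite{adve}, we call a protocol \emph{weakly
ordered} if, on race-free workloads, every load returns the latest store to
its address.

\begin{theorem}\label{thm:weak}
Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:silent} remain true
with ``weakly ordered'' in place of ``SC''.
\end{theorem}

\begin{proof}
Our protocols handle $\Sync$ as a store, which gives the upper bounds.

For the lower bounds, replace every load and store of $u$ in the handoff by
a $\Sync$. Also begin each phase by letting every reader, and then the
writer, perform a $\Sync$ on an unused address $v$ and evict it. All earlier
loads of $x_i$ now happen before the store to $x_i$, through $v$. That store
happens before the load appended in Lemma~\ref{lem:wary}, through $u$. So
all workloads in the proof are race-free, and Lemma~\ref{lem:wary} holds.

In Lemma~\ref{lem:round}, let the header consist of $G$ and $\home[v]$ just
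before the writer's $\Sync$ on $v$. These $2b$ bits determine the writer's
private state and $G$ at the start of the Write step, and the bound on
$\E|A|$ still holds. Lemma~\ref{lem:sweep} is unchanged. Inequality
(\ref{eq:D}) becomes $\E[D]\le5Rws$, which the constant $2^{-13}$ absorbs.
Finally, the workload $\St_p(x,1)$, $\Sync_p(u)$, $\Sync_{p'}(u)$,
$\Ld_{p'}(x)$ forces a transaction by $p'$ and gives the bound $1/4$.
\end{proof}

\section{Related Work}\label{sec:related}

Limited pointer directories~\cite{agarwal} and coarse vectors~\cite{coarse}
save storage at the cost of extra messages. Theorems~\ref{thm:main}
and~\ref{thm:silent} show that coarse vectors are worst-case optimal among
one-round protocols and among silent protocols in our model, including those
that use timestamps~\cite{tardis,tardis2}.

Storing the sharer set in the sharers' own lines goes back to chained
directories such as SCI~\cite{sci}, which may need a linear number of
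rounds. Tree directories~\cite{stp,chang} shorten the chain and are the
closest predecessors of our protocol. What we add is the discovery of roots
by probing a dense zone, and a way to maintain those roots under evictions.
We know of no earlier protocol with exponent $1/(2r-1)$ for $r\ge2$, and of
no earlier lower bound relating line size, rounds and traffic.

Other directories place metadata outside the lines that hold the address.
Examples are dynamic pointer allocation~\cite{simoni}, SCD~\cite{scd}, and
hierarchies with intermediate directories~\cite{martin}. They can spend many
entries on one widely shared address, so our lower bound does not apply to
them. It does show that a design must leave our model if it wants
logarithmic-size lines, a constant number of rounds and constant overhead
together.

Classical lower bounds for SC~\cite{lipton,attiya} concern the latency of
single operations, and our handoff uses the same ordering argument.
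Golab~\cite{golab} separates the cache-coherent and distributed shared
memory models by making a signaler search for waiters whose identities it
does not know. Our writer faces a similar search, but the obstacle is
limited storage, and the writer is free to give up. Golab also notes that
real protocols keep too little state for remote memory references to match
messages. Theorem~\ref{thm:main} determines that gap for per-line protocols.

Lemma~\ref{lem:sweep} is in the spirit of the space lower bound for
approximate membership~\cite{carter}. Choosing a random object so that a
fixed update sequence takes long to destroy it, as in
Lemma~\ref{lem:amortize}, is a familiar device in dynamic graph
algorithms~\cite{baswana}.

\section{Conclusion}\label{sec:conclusion}

We determined the optimal traffic overhead of per-line coherence, up to
constant factors, for every fixed number of rounds. With the storage and the
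single round of Tardis it is $\Theta(N/\log N)$. With a second round and
eviction messages, roughly $N^{1/3}$ bits bring it down to a constant. Three
questions remain open: whether a deterministic protocol can match the bound
for $r\ge2$, how the bound changes when L1 caches are small, and how best to
refine our atomic transactions into rules over finite buffers.

\end{document}
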